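# EXCHANGE BARRIERS ON ARBITRARY GRAPHS: ESCAPE PROBABILITIES AND SHARP CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exchange algorithms improve an experimental design by replacing a few measurements at a time. For paired designs whose nuisance follows a cycle, recent work showed that leaving a complete-pair batch takes $\Theta(\min\{b,1+\sqrt t\})$ replacements, at budget $b$ and nuisance strength $t$. We prove an exchange-size law for every weighted graph and every complete-pair batch. Up to a factor of two in size and four in escape probability, the answer is the size of the smallest even vertex set that retains a random walk. On Cayley graphs with volume doubling, the law becomes the volume of an explicit ball. On the $D$-dimensional torus it gives $\Theta(\min\{b,1+t^{D/2}\})$, and we determine the leading constant, from every start, when the nuisance is strong and the signal margin is small. On long cycles we find the exact minimum over starts for all parameter values. Finally, deciding whether a given number of replacements can improve a batch is NP-complete, in the same family where a globally optimal batch is computable in polynomial time.

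## 1 INTRODUCTION

An exchange algorithm starts from a feasible batch and looks for a nearby batch with lower prediction risk. When measurements share nuisance components, every nearby batch can be as bad or worse, because cancellation requires many coordinated purchases. The basic question is how the pattern of shared nuisance determines the number of replacements needed.

Consider $b$ pairs of measurements and a budget of $b$. The two members of a pair carry the same signal and opposite nuisance. Buying $b/2$ complete pairs cancels the nuisance but observes only half of the target. If the nuisance Gram matrix is $\delta I+tL$ for a graph Laplacian $L$, and the signal strength $a$ exceeds $\delta$, it is better to buy one member of every pair. Anonymous (2027) introduced this family and studied the minimum number $r_*$ of replacements that improves a complete-pair batch. Their Theorem 4.6 gives $r_*=\Theta_{a,\delta}(\min\{b,1+\sqrt t\})$ when the graph is a cycle.

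We extend this theorem to all graphs and sharpen it on cycles. Run a random walk for an exponential time of mean $\tau=2t/(1+2\delta)$, and put $\gamma=2(a-\delta)/(1+2a)$. Let $\nu(x)$ be the smallest even size of a set such that the walk, started uniformly in the set, ends outside it with probability below $x$. The general law is

$$\tfrac12\,\nu(\gamma)\;\le\;r_*\;\le\;2\,\nu(\gamma/4).$$

It holds from every complete-pair start, with no assumption on degrees, weights or symmetry (Theorem 3.1). Some gap between the two thresholds is unavoidable (Proposition 3.3). Table 1 lists the further results.

Table 1: **Bounds on the minimum improving exchange.** The sharp regime is $\gamma\to0$ and $\tau\to\infty$, with side length much larger than $\sqrt\tau/\gamma$. The unit ball in $\mathbb R^D$ has volume $\omega_D$.

| setting | Anonymous (2027) | this paper |
|---|---|---|
| any weighted graph | comparison with complete graphs | Theorem 3.1 |
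| $D$-dimensional torus, fixed $a,\delta$ | order for $D=1$ | $\Theta(\min\{b,1+t^{D/2}\})$ (Theorem 4.1) |
| cycle, sharp regime | between $\frac12\sqrt{\tau/\gamma}$ and $\sqrt{2\tau}/\gamma$ | $\sim(2-\sqrt2)\sqrt\tau/\gamma$ (Theorem 4.2) |
| torus, sharp regime | none | $\sim\frac{\omega_D}2\big(D(2-\sqrt2)\sqrt\tau/\gamma\big)^D$ (Theorem 4.2) |
| long cycle, best start | order | exact value (Theorem 4.3) |
| deciding $r_*\le r$ | none | NP-complete (Theorem 5.1) |

**Position within optimal design and isoperimetry.** The closest work is Anonymous (2027). Their bound for general graphs, equation (15), uses two eigenvalues of $L$; on a large torus with fixed strong nuisance it gives only $1\le r_*\le O(b)$. Madan et al. (2019) and Lau & Zhou (2020) bound the quality of local optima in optimal design, and Mussmann (2026) bounds the risk of greedy selection. Those guarantees concern objective values rather than the size of an improving move.

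Our proofs treat an improving exchange as a droplet whose volume gain exceeds its boundary cost, as in nucleation theory (Cerf & Manzo, 2013). Truncating a diffusion vector to a small support is familiar from local graph partitioning (Andersen et al., 2006) and spectral profiles (Goel et al., 2006). We also use the translation argument of Coulhon & Saloff-Coste (1993) and the Modica–Mortola interface method (Modica, 1987). Sliding a set until it is balanced with respect to the start is an idea of Anonymous (2027).

## 2 PAIRED DESIGNS AND AN EXACT BOUNDARY–VOLUME IDENTITY

Let $b\ge4$ be even. The candidate rows, the target and the risk of a batch $S$ of $b$ rows are

$$x_j^\pm=\sqrt a\,u_j\pm v_j\quad(j\in[b]),\qquad q=b^{-1/2}\sum_ju_j,\qquad R(S)=q^\top(I+X_S^\top X_S)^{-1}q.$$

The $u_j$ are orthonormal and orthogonal to all $v_i$. The $v_i$ have Gram matrix $\delta I+tL$, where $0\le\delta<a$, $t>0$, and $L$ is the Laplacian of a graph on $[b]$ with weights $w_{ij}\ge0$. Write $E(z)=z^\top Lz=\sum_{\{i,j\}}w_{ij}(z_i-z_j)^2$.

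A batch partitions $[b]$ into sets $F,P,Z$ of pairs with two, one and zero purchased rows. The budget forces $|F|=|Z|$, so $p=|P|$ is even. A *start* is a batch of complete pairs, indexed by a set $H$ of size $b/2$. Its *exchange size* $r_*=r_*(H)$ is the least number of rows whose replacement strictly lowers the risk. We use the parameters

$$\tau=\frac{2t}{1+2\delta},\qquad \gamma=\frac{2(a-\delta)}{1+2a}\in(0,1),\qquad m=\frac{2-\gamma}{1-\gamma}>2,\qquad h=\frac{m\gamma}2 .$$

**Definition 2.1 (Boundary cost).** For $P\subseteq[b]$, $z\in\mathbb R^b$ and $\mu\ge1$, put

$$J_\mu(P,z)=\tau E(z)+\sum_{i\notin P}z_i^2+\mu\sum_{i\in P}(1-z_i)^2,\qquad \Pi_\mu(P)=\min_zJ_\mu(P,z).$$

Clipping $z$ to $[0,1]$ increases no term. Minimizers therefore lie in $[0,1]^b$, also when some coordinates are constrained to vanish.

**Lemma 2.2 (Boundary against volume).** *Every start has risk $R_0=(1+a)/(1+2a)$. The least risk among batches with partition $(F,P,Z)$ is*

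$$R_0+\frac{a(\delta+\frac12)}{b(1+a+\delta)^2}\Big[\min_{z:\,z_Z=0}J_m(P,z)-hp\Big].\tag{1}$$

This is a variational form of Lemma 4.1 of Anonymous (2027). We derive it directly.

*Proof.* The ridge identity gives $R(S)=\min_\beta\big(\|q-X_S^\top\beta\|^2+\|\beta\|^2\big)$. Write the coefficient of $x_j^\pm$ as $(y_j\pm\hat z_j)/(2\sqrt b)$, and set $d=\delta+\frac12$ and $c=1+a+\delta$. Then

$$bR(S)=\min\Big\{tE(\hat z)+\sum_j\big[(1-\sqrt a\,y_j)^2+\tfrac12y_j^2+d\hat z_j^2\big]\Big\}.$$

On $Z$ both variables vanish, and the summand is $1$. On $F$ the variable $y_j$ is free, and eliminating it leaves $(1+2a)^{-1}+d\hat z_j^2$. On $P$ we have $y_j=s_j\hat z_j$, where $s_j$ is the purchased sign, and the summand is $c(\hat z_j-s_j\sqrt a/c)^2+1-a/c$.

Substitute $\hat z=(\sqrt a/c)z$. Since $|F|=|Z|$, $t/d=\tau$ and $c/d=m$,

$$b(R(S)-R_0)=\frac{ad}{c^2}\min_{z_Z=0}\Big[\tau E(z)+\sum_Fz_j^2+m\sum_P(s_j-z_j)^2\Big]-p\Big(\frac ac-\frac a{1+2a}\Big).$$

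The last parenthesis equals $adh/c^2$. Replacing $z$ by $|z|$ and every $s_j$ by $1$ increases no term, which proves (1). A start has $p=0$ and minimum zero. □

**Lemma 2.3 (Sets and exchanges).** *Fix a start $H$. Then $r_*\le b/2$, and the following hold.*

*(a) There are a nonempty set $P$ of even size $p\le2r_*$ and $z\in[0,1]^b$ with $J_m(P,z)<hp$. If $r_*<b/2$, then $z$ can be chosen with a zero coordinate.*

*(b) Suppose $p=|P|$ is even and $J_m(P,z)<hp$. With $T=\operatorname{supp}(z)\setminus P$,*

$$r_*\le\max\{|P\cap H|,\,|P\setminus H|\}+2|T|.$$

*If $p+2|T|\le b$, the last term can be replaced by $2|T\setminus H|$.*

*Proof.* Taking $P=[b]$ and $z=\mathbf1$ in (1) gives an improving batch at $b/2$ replacements.

For (a), apply (1) to an improving batch at distance $r_*$. Every pair in $P$ contains one of the $2r_*$ added or removed rows. If $p<b$, then $Z$ is nonempty.

For (b), if $p+2|T|>b$ the bound follows from $r_*\le b/2$. Otherwise modify the start to hold exactly $x_j^+$ for $j\in P$ and both rows for $j\in T$. This removes $x=|P\cap H|$ rows and adds $y=|P\setminus H|+2|T\setminus H|$ rows, and $x-y$ is even.

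If $x\ge y$, buy $(x-y)/2$ complete pairs outside $H\cup P\cup T$; at least $b/2-y\ge x-y$ are available. If $y>x$, discard $(y-x)/2$ pairs from $H\setminus(P\cup T)$. That set has $b/2-x-|T\cap H|$ elements, which suffices because $x+y+2|T\cap H|=p+2|T|\le b$.

The result is a batch at distance $\max\{x,y\}$ whose singly purchased pairs are exactly $P$. The vector $z$ vanishes on its unpurchased pairs, so it improves by (1). □

We call $T$ the *collar* of $P$. Complete pairs in the collar measure the nuisance that the single rows leave uncancelled at the boundary of $P$.

## 3 ESCAPE PROBABILITIES AND THE EXCHANGE-SIZE LAW

The matrix $Q=(I+\tau L)^{-1}=\int_0^\infty e^{-x}e^{-x\tau L}\,dx$ is symmetric and stochastic. It is the transition matrix of the walk with jump rates $w_{ij}$, stopped at an independent exponential time of mean $\tau$. The *escape probability* of a nonempty set is

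$$\phi(P)=\frac1{|P|}\sum_{i\in P,\,j\notin P}Q_{ij}.$$

The minimizer of $J_1(P,z)=\tau E(z)+\|z-\mathbf1_P\|^2$ is $z=Q\mathbf1_P$, so

$$\Pi_1(P)=\mathbf1_P^\top(I-Q)\mathbf1_P=|P|\,\phi(P).\tag{2}$$

For $x>0$ define

$$\nu(x)=\min\{|P|:\phi(P)<x\},\qquad N(x)=\min\{|P|:\Pi_m(P)<x|P|\},$$

with both minima over nonempty sets of even size. The set $[b]$ always qualifies. Neither quantity depends on the start.

**Theorem 3.1 (Exchange size on every graph).** *For every weighted graph, all $t>0$ and $0\le\delta<a$, and every start,*

$$\tfrac12\,\nu(\gamma)\le r_*\le(1+\gamma)\,\nu(\gamma/4).\tag{3}$$

*Moreover, for every $0<\eta<1$,*

$$\tfrac12\,N(h)\le r_*\le\Big(1+\frac{2h}\eta\Big)N\big((1-\eta)h\big).\tag{4}$$

As $\gamma\to0$, the choice $\eta=\sqrt h$ makes the two thresholds in (4) asymptotically equal, and the upper prefactor tends to one.

The difficulty in the upper bounds is that the minimizer defining $\Pi_\mu(P)$ is positive throughout a connected graph. Using it would require buying every pair. The next lemma supplies a collar whose size is controlled by the boundary cost itself.

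**Lemma 3.2 (Small collars).** *For every $P$, $\mu\ge1$ and $0<\eta<1$, there is $z'$ with*

$$J_\mu(P,z')\le\frac{\Pi_\mu(P)}{1-\eta},\qquad|\operatorname{supp}(z')\setminus P|\le\frac{\Pi_\mu(P)}\eta .$$

*Proof.* Let $z\in[0,1]^b$ be the minimizer. Stationarity gives, for every vector $g$,

$$\tau g^\top Lz+\sum_{i\notin P}z_ig_i=\mu\sum_{i\in P}(1-z_i)g_i.\tag{5}$$

Taking $g=z$ and then $g=\mathbf1$ yields

$$\Pi_\mu(P)=\mu\sum_{i\in P}(1-z_i)=\sum_{i\notin P}z_i.\tag{6}$$

Put $g=(z-\eta)_+$ and $z'=g/(1-\eta)$. The support bound follows from (6) by Markov's inequality.

We have $(g_i-g_j)^2\le(g_i-g_j)(z_i-z_j)$ and $g_i^2\le z_ig_i$. Also $0\le1-\eta-g_i\le1-z_i$. Hence (5) and (6) give

$$(1-\eta)^2J_\mu(P,z')\le\mu\sum_{i\in P}\big[(1-z_i)g_i+(1-z_i)(1-\eta-g_i)\big]=(1-\eta)\Pi_\mu(P).\qquad\square$$

*Proof of Theorem 3.1.* *Improving sets retain the walk.* Lemma 2.3(a) gives the lower bound in (4). For (3), expand

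$$J_m(P,z)=\big[z^\top Q^{-1}z-m\mathbf1_P^\top z\big]+\sum_{i\in P}\big[(m-1)z_i^2-mz_i\big]+mp.$$

The first bracket is at least $-\frac{m^2}4\mathbf1_P^\top Q\mathbf1_P=-\frac{m^2}4(1-\phi(P))p$. Since $m-1=(1-\gamma)^{-1}$, each bracket in the sum is at least $-\frac{m^2}4(1-\gamma)$. Using $m-\frac{m^2}2(1-\gamma)=h$, we obtain

$$\Pi_m(P)\ge hp+\tfrac{m^2}4\big(\phi(P)-\gamma\big)p.$$

Thus $\Pi_m(P)<hp$ forces $\phi(P)<\gamma$, and $N(h)\ge\nu(\gamma)$.

*Retaining sets give exchanges from every start.* Let $P$ attain $\nu(\gamma/4)$, so that $\Pi_1(P)<\gamma p/4$. Lemma 3.2 with $\mu=1$ and $\eta=\frac12$ gives $z'$ with a collar of size at most $\gamma p/2$ and

$$J_m(P,z')\le mJ_1(P,z')<m\gamma p/2=hp.$$

Lemma 2.3(b) yields $r_*\le(1+\gamma)p$.

Now let $P$ attain $N((1-\eta)h)$. Lemma 3.2 with $\mu=m$ gives $J_m(P,z')<hp$ with a collar of size at most $hp/\eta$. Lemma 2.3(b) completes (4). □

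### 3.1 CAN THE TWO THRESHOLDS COINCIDE?

They cannot. On general graphs, no quantity that ignores the start determines $r_*$ within a constant factor.

**Proposition 3.3 (Starts can differ at the threshold).** *For all $0\le\delta<a$ and every $b$ divisible by four, some weighted graph has one start with $r_*=1$ and another with $r_*\ge b/4$.*

*Proof.* Take $\tau=1$. Use vertices $1,2$ and two disjoint cliques $T_1,T_2$, each with $k=b/2-1$ vertices and edge weight $M$. Join each of $1,2$ to a vertex of $T_1$ with weight $w$, where

$$\frac1m+\frac1w<\frac1h<\frac1m+\frac1w+\frac2k.$$

Such a $w$ exists because $h<m$.

For $H=T_1\cup\{1\}$, take $P=\{1,2\}$, and let $z$ equal $y$ on $P$, $x$ on $T_1$ and zero on $T_2$. The minimum of $2m(1-y)^2+2w(y-x)^2+kx^2$ is $2/(1/m+1/w+2/k)<2h$. Lemma 2.3(b) gives $r_*=1$.

Now let $H$ omit $b/4$ vertices of each clique. Fewer than $b/4$ replacements leave an unpurchased pair in both cliques. As $M\to\infty$, the minimizer in (1) therefore tends to zero on both. For $p>0$ the limiting minimum is at least $p/(1/m+1/w)>hp$. There are finitely many batches, so for large $M$ none of these exchanges improves. □

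### 3.2 BOUNDED DEGREE AND THE SPECTRAL PROFILE

Let $\mathsf s(\lambda)$ be the least support size of a nonzero $f$ with $E(f)\le\lambda\|f\|^2$. This inverts the Dirichlet version of the spectral profile (Goel et al., 2006). Estimates of that profile therefore transfer to exchange sizes.

**Corollary 3.4 (Spectral form).** *On a connected unweighted graph of maximum degree $\Delta$, every start satisfies*

$$\frac{1-\gamma}4\;\mathsf s\Big(\frac{4\gamma}{(1-\gamma)^2\tau}\Big)\le r_*\le4\,\mathsf s\Big(\frac{\gamma^2}{600\Delta^2\tau}\Big).$$

For fixed $a,\delta,\Delta$, both arguments are constant multiples of $1/t$. Appendix A.1 gives the proof.

## 4 VOLUME GROWTH, SHARP CONSTANTS, AND EXACT SIZES

Consider a connected unweighted Cayley graph of degree $\Delta$. For real $\rho\ge0$, let $V(\rho)$ count the vertices within distance $\rho$ of the identity. Put

$$\ell=\min\{\tau,\sqrt\tau\}/\gamma .$$

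**Theorem 4.1 (Exchange size is the volume of a ball).** *Every start satisfies*

$$r_*\ge\frac{2(1-\gamma)^2}9\,V\Big(\frac{(1-\gamma)^2\,\ell}{36\sqrt\Delta}\Big).$$

*If $V(2\rho)\le KV(\rho)$ for all $\rho\ge0$, then also $r_*\le2V(30K^2\ell+4)$. In that case $r_*=\Theta_{K,\gamma_0}(V(\ell))$ uniformly over $\gamma\le\gamma_0<1$. In particular, on the torus $\mathbb Z_n^D$ with even $n\ge4$ and $b=n^D$,*

$$r_*=\Theta_{a,\delta,D}\big(\min\{b,\,1+t^{D/2}\}\big).$$

The case $D=1$ is the law of Anonymous (2027). The lower bound needs no doubling, so the barrier is exponential in $\sqrt t$ at scales where balls grow exponentially. Appendix A.2 gives the proof.

**Theorem 4.2 (Sharp constant on tori).** *Fix $D\ge1$. On $\mathbb Z_n^D$ with $n$ even, suppose $\gamma\to0$, $\tau\to\infty$ and $\gamma n/\sqrt\tau\to\infty$. Then, uniformly over starts,*

$$r_*\sim\frac{\omega_D}2\Big(\frac{D(2-\sqrt2)\sqrt\tau}\gamma\Big)^D\sim\frac{\omega_D}2\Big(\frac{D(\sqrt2-1)\sqrt{(1+2a)t}}{a-\delta}\Big)^D.$$

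The exchange buys single rows on a Euclidean ball and complete pairs on a thin collar (Appendix A.3). On cycles, the upper bound of Anonymous (2027) uses no collar and exceeds the true value by a factor tending to $1+\sqrt2$. Their lower bound is smaller than the true value by a factor of order $\gamma^{-1/2}$.

On cycles the optimal lower bound has a closed form at every parameter value.

**Theorem 4.3 (Exact minimum on cycles).** *Define $\kappa>0$ by $\cosh\kappa=1+m/(2\tau)$. Let $r_0$ be the least positive integer $r$ with*

$$hr\Big[\sqrt{1+4\tau}+\sqrt{1+4\tau/m}\,\coth(r\kappa)\Big]>2\tau.\tag{7}$$

*On the unweighted cycle, every start has $r_*\ge\min\{b/2,r_0\}$. For all sufficiently large even $b$, some start has $r_*=r_0$.*

Appendix A.4 gives the proof. For fixed $a,\delta$ and $t\to\infty$, (7) gives $r_0\sim x\sqrt\tau$, where $x$ is the unique positive root of $hx\,[1+\coth(\sqrt m\,x)/\sqrt m]=1$. At $a=1$ and $\delta=0.2$, this raises the earlier lower bound of about $0.56\sqrt t$ to the optimal value of about $0.86\sqrt t$.

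## 5 THE COMPLEXITY OF THE SMALLEST EXCHANGE

On connected graphs, a globally optimal batch is computable in polynomial time (Anonymous, 2027, Theorem 4.3). Finding the nearest improving batch is NP-hard.

**Theorem 5.1 (The exchange size is hard to compute).** *Fix rationals $0\le\delta<a$. Given a connected graph with rational weights, a rational $t$, a start and an integer $r$, deciding whether $r_*\le r$ is NP-complete.*

*Assume further that for no $c>0$ can 3SAT on $n$ variables be decided in time $O(2^{n^{1-c}})$. Then for every fixed $\epsilon\in(0,1)$, no polynomial-time algorithm approximates $r_*$ within a factor $2^{(\log b)^{1-\epsilon}}$.*

The additional assumption is the Almost-ETH of Manurangsi (2026). The reduction attaches every vertex of a given graph to a heavy clique, with a weight at which buying a single row just breaks even. The edges of the given graph enter as a small perturbation, so an improving exchange must contain a dense subgraph. Appendix A.5 gives the proof.

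## 6 CONCLUSION

In paired designs, exchange barriers are governed by the sets that retain a random walk on the nuisance graph. The square-root law on cycles is the one-dimensional case of a volume law. Collars of complete pairs make the bounds hold from every start and give the sharp constant on tori at small signal margin. On long cycles the easiest start is solved exactly; the leading constant for the hardest start at fixed $a,\delta$ remains open.

## A PROOFS

### A.1 THE SPECTRAL PROFILE

*Proof of Corollary 3.4.* *Lower bound.* Let $P$ attain $\nu(\gamma)$, so $p\le2r_*$, and put $z=Q\mathbf1_P$. By (2) and stochasticity of $Q$,

$$\|z\|_1=p,\qquad\sum_{i\in P}z_i>(1-\gamma)p,\qquad\tau E(z)+\|z-\mathbf1_P\|^2<\gamma p.\tag{8}$$

The vector $f=(z-\frac{1-\gamma}2)_+$ has support size at most $2p/(1-\gamma)\le4r_*/(1-\gamma)$. Its sum over $P$ exceeds $(1-\gamma)p/2$, so $\|f\|^2\ge(1-\gamma)^2p/4$. Finally $E(f)\le E(z)<\gamma p/\tau$, which gives the stated bound.

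*Upper bound.* Put $\lambda=\gamma^2/(600\Delta^2\tau)$ and let $f$ attain $\mathsf s(\lambda)$. Apply Cheeger's argument (Lawler & Sokal, 1988) to $Q$ and the sets $P_x=\{f^2>x\}$. By Cauchy–Schwarz and $I-Q\preceq\tau L$,

$$\int_0^\infty\Pi_1(P_x)\,dx=\tfrac12\sum_{i,j}Q_{ij}|f_i^2-f_j^2|\le\sqrt{2f^\top(I-Q)f}\;\|f\|\le\sqrt{2\tau\lambda}\int_0^\infty|P_x|\,dx.$$

Some nonempty $P\subseteq\operatorname{supp}f$ therefore has $\phi(P)\le\sqrt{2\tau\lambda}$.

If $|P|$ is odd, then $P\ne[b]$ and some edge leaves $P$. That edge and its endpoints give $\Pi_1(P)\ge\tau/(1+2\tau)\ge\min\{1,\tau\}/3$. Add any vertex $i\notin P$. The function $\Pi_1$ is a cut function, so it increases by at most $\Pi_1(\{i\})\le\min\{1,\tau\Delta\}\le3\Delta\,\Pi_1(P)$.

In either case we obtain an even set of size at most $2\mathsf s(\lambda)$ with escape probability at most $4\Delta\sqrt{2\tau\lambda}<\gamma/4$. Apply (3). □

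### A.2 CAYLEY GRAPHS

*Proof of Theorem 4.1.* *Lower bound.* Take $P$ and $z$ as in (8), and set $f=3z^2-2z^3$ coordinatewise. Since $z^2\le f\le\frac98z$, we have $\|f\|_1\le\frac98p$ and $\sum_Pf_i\ge(1-\gamma)^2p$.

For $y$ between $z_i$ and $z_j$, the derivative $6y(1-y)$ is at most $6(|z_i-\mathbf1_P(i)|+|z_i-z_j|)$. Cauchy–Schwarz and (8) then bound the total variation over edges:

$$\mathrm{TV}(f):=\sum_{\{i,j\}}|f_i-f_j|\le6\sqrt{\Delta E(z)}\,\|z-\mathbf1_P\|+6E(z)\le\Big(3\sqrt{\frac\Delta\tau}+\frac6\tau\Big)\gamma p\le\frac{9\sqrt\Delta\,p}\ell.$$

For a group element $g$ of word length at most $\rho$, telescoping gives $\sum_x|f(xg)-f(x)|\le2\rho\,\mathrm{TV}(f)$. The average of $f(xg)$ over all such $g$ is at most $\|f\|_1/V(\rho)$. Summing over $x\in P$ yields

$$(1-\gamma)^2p\le\frac{9p^2}{8V(\rho)}+\frac{18\sqrt\Delta\,\rho\,p}\ell .$$

With $\rho=(1-\gamma)^2\ell/(36\sqrt\Delta)$, this gives $2r_*\ge p\ge\frac49(1-\gamma)^2V(\rho)$.

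*Upper bound.* Doubling at $\rho=\frac12$ gives $\Delta+1\le K$. Put $k=\lceil\sqrt\tau\rceil$ and $M=\lfloor4K^2\min\{\tau,1\}/\gamma\rfloor+1$, and let $B_j$ be the ball of radius $j$ about the identity.

The $M$ annuli $A_j=B_{j+k+1}\setminus B_j$, for $j=(k+1)i$ with $M\le i<2M$, are disjoint subsets of $B_{2M(k+1)}$. By doubling, one of them has $|A_j|\le K|B_j|/M$. Let $P=B_j$, with one adjacent vertex added if $|B_j|$ is odd. Set $z_i=(1-\operatorname{dist}(i,P)/k)_+$.

Every edge on which $z$ changes has an endpoint in $A_j$, so $\tau E(z)\le\Delta\min\{\tau,1\}|A_j|$. Also $\|z-\mathbf1_P\|^2\le|A_j|$, and this term vanishes when $\tau\le1$. By (2),

$$\phi(P)\le K^2\min\{\tau,1\}/M<\gamma/4.$$

Thus (3) gives $r_*\le2V(2M(k+1))$. If $\tau\le1$, then $M(k+1)\le8K^2\ell+2$. If $\tau>1$, then $M\le5K^2/\gamma$ and $k+1\le3\sqrt\tau$, so $M(k+1)\le15K^2\ell$. This proves the upper bound.

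*Consequences.* Since $V(\ell)=V(\max\{\ell,\frac12\})$, repeated doubling shows that both bounds are $\Theta_{K,\gamma_0}(V(\ell))$. On the torus, $V(\rho)=\Theta_D(\min\{n,1+\rho\}^D)$, so $K$ depends only on $D$. Finally, $1+\ell=\Theta_{a,\delta}(1+\sqrt t)$. □

### A.3 THE SHARP CONSTANT

*Proof of Theorem 4.2.* Put $\sigma=2-\sqrt2$, so that $\sigma=\sqrt2(1-\sigma)$, and put $\rho_c=D\sigma\sqrt\tau/\gamma$. In the stated limit, $m\to2$, $h\sim\gamma$ and $\sqrt\tau\ll\rho_c\ll n$. We prove $r_*\sim\omega_D\rho_c^D/2$. The second expression follows from $1+2\delta=(1-\gamma)(1+2a)$.

*Construction.* For $g:\mathbb R\to[0,1]$, define

$$e_g(y)=g'(y)^2+g(y)^2\mathbf1\{y>0\}+2(1-g(y))^2\mathbf1\{y\le0\}.$$

The function equal to $\sigma e^{-y}$ for $y\ge0$ and to $1-(1-\sigma)e^{\sqrt2y}$ for $y\le0$ has $\int e_g=\sigma^2+\sqrt2(1-\sigma)^2=\sigma$. Fix $\xi>0$. Cutting off its tails and smoothing gives a smooth $g$ with $\int e_g\le(1+\xi)\sigma$, equal to one on $(-\infty,-A]$ and zero on $[A,\infty)$ for some fixed $A$.

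Let $\rho=(1+2\xi)\rho_c$. For $i\in\mathbb Z^D$, put $y_i=(|i|-\rho)/\sqrt\tau$ and $z_i=g(y_i)$, where $|i|$ is the Euclidean norm. Let $P=\{|i|\le\rho\}$, with one outermost point removed if its size is odd; this changes $J_m$ by $O(1)$. The configuration embeds in the torus because $\rho=o(n)$.

Only the $O(\rho^{D-1}\sqrt\tau)$ points within $A\sqrt\tau+1$ of the sphere contribute to $J_m(P,z)$. By Taylor's theorem, each contributes $e_g(y_i)+o(1)$ uniformly, counting its $D$ forward edges.

A ball of radius $\rho'$ contains $\omega_D\rho'^D+O(\rho'^{D-1})$ lattice points. Hence a fixed interval $I$ contains $(1+o(1))D\omega_D\rho^{D-1}\sqrt\tau\,|I|$ of the values $y_i$. Since $e_g$ is Riemann integrable,

$$J_m(P,z)\le(1+\xi+o(1))\,\sigma D\omega_D\rho^{D-1}\sqrt\tau,\qquad hp=(1+2\xi+o(1))\,\sigma D\omega_D\rho^{D-1}\sqrt\tau.$$

Thus $J_m(P,z)<hp$ eventually. The collar has size $O(\rho^{D-1}\sqrt\tau)=o(p)$.

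Over all translations $x$ of the torus, $|(P+x)\cap H|$ has mean $p/2$. A unit translation changes it by $O(\rho^{D-1})$. Some translate therefore has $|(P+x)\cap H|=p/2+o(p)$, uniformly in $H$. Lemma 2.3(b) gives $r_*\le(\frac12+o(1))\omega_D\rho^D$. Now let $\xi\to0$.

*Obstruction.* Take $P$ and $z$ from Lemma 2.3(a). On $[0,1]$ define

$$W(x)=\min\{x,\sqrt2(1-x)\},\qquad\Psi(x)=2\int_0^xW.$$

Then $\Psi(1)=\sigma$ and $\Psi(x)\le x^2$. Since $m\ge2$,

$$\tau E(z)+\sum_iW(z_i)^2<hp,\qquad\|z-\mathbf1_P\|^2<hp.\tag{9}$$

On $(\mathbb R/n\mathbb Z)^D$, let $\bar z$ equal $z_i$ on the cube $i+[0,1)^D$, and let $\tilde z$ be the multilinear interpolation of $z$. In each cube, a partial derivative of $\tilde z$ is a convex combination of $2^{D-1}$ parallel edge differences, with weights of mean $2^{1-D}$. Each edge lies in $2^{D-1}$ cubes, so Jensen's inequality gives $\|\nabla\tilde z\|_2^2\le E(z)$. On each cube, $|\tilde z-\bar z|$ is at most the sum of the absolute edge differences. Hence $\|\tilde z-\bar z\|_2^2=O(E(z))$.

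Put $f=\Psi(\tilde z)$. As $W$ is Lipschitz, (9) gives

$$\|\nabla f\|_1\le2\|\nabla\tilde z\|_2\|W(\tilde z)\|_2\le2\sqrt{E(z)}\,\|W(\bar z)\|_2+O(E(z))\le(1+o(1))\frac{\gamma p}{\sqrt\tau}.$$

By (9), $\tilde z$ has squared $L^2$ distance $o(p)$ from the indicator of the cubes indexed by $P$. So $\tilde z\ge1-o(1)$ on a set of measure $(1-o(1))p$, and

$$\|f\|_{D/(D-1)}\ge(\sigma-o(1))\,p^{1-1/D},\qquad\|f\|_1\le\|\tilde z\|_2^2=O(p).$$

For $D=1$ the first norm is the supremum norm.

In each coordinate direction, choose a hyperplane on which $f$ has integral at most $\|f\|_1/n$. Cut the torus along these hyperplanes and extend $f$ by zero to $\mathbb R^D$. This adds at most $2D\|f\|_1/n=o(\gamma p/\sqrt\tau)$ to the total variation.

The sharp Sobolev inequality states that a compactly supported function $f$ on $\mathbb R^D$ has total variation at least $D\omega_D^{1/D}\|f\|_{D/(D-1)}$ (Federer & Fleming, 1960). Therefore

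$$D\omega_D^{1/D}(\sigma-o(1))\,p^{1-1/D}\le(1+o(1))\,\gamma p/\sqrt\tau.$$

Rearranging gives $2r_*\ge p\ge(1-o(1))\omega_D\rho_c^D$. No estimate depends on $H$. □

### A.4 THE EXACT MINIMUM ON CYCLES

*Proof of Theorem 4.3.* *The cost of an interval.* Let $I\subset\mathbb Z$ be an interval of $2r$ vertices, and minimize $J_m(I,z)$ over $z\in\ell^2(\mathbb Z)$. The minimizer is unique, hence symmetric. Let $x$ be its value at the two end vertices of $I$.

Outside $I$, stationarity gives geometric decay with ratio $\zeta\in(0,1)$, where $\tau(\zeta+\zeta^{-1}-2)=1$. By summation by parts, each half-line and its connecting edge contribute $\alpha x^2$, where

$$\alpha=\tau(1-\zeta),\qquad\frac1\alpha=\frac{\sqrt{1+4\tau}+1}{2\tau}.$$

Number the vertices in one half of $I$ by $1,\dots,r$ from the centre. Stationarity makes $1-z_i$ proportional to $\cosh((i-\frac12)\kappa)$. This half contributes $\beta(1-x)^2$, where

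$$\beta=\tau\Big(\frac{\cosh((r+\frac12)\kappa)}{\cosh((r-\frac12)\kappa)}-1\Big),\qquad\frac1\beta=\frac{\sqrt{1+4\tau/m}\,\coth(r\kappa)-1}{2\tau}.$$

The second formula uses $\coth(\kappa/2)=\sqrt{1+4\tau/m}$. Minimizing over $x$ gives

$$\min_zJ_m(I,z)=\frac2{1/\alpha+1/\beta}=\frac{4\tau}{\sqrt{1+4\tau}+\sqrt{1+4\tau/m}\,\coth(r\kappa)}.$$

This is below $2hr$ exactly when (7) holds.

*Intervals are optimal.* Suppose $r_*<b/2$, and take $P$ and $z$ from Lemma 2.3(a). Cut the cycle at a zero of $z$ and extend by zero to $\mathbb Z$. This preserves

$$J_m(P,z)=\tau E(z)+\|z\|^2+\sum_{i\in P}\big[m(1-z_i)^2-z_i^2\big].$$

Place the values of $z$ in decreasing order at $0,1,-1,2,-2,\dots$. For finitely supported nonnegative sequences, this rearrangement does not increase $E$ (Hardy et al., 1952, Chapter X; Steinerberger, 2022, Theorem 4 and the example following it).

The bracket is decreasing on $[0,1]$. Moving $P$ to the first $p$ positions of this order, which form an interval, therefore does not increase $J_m$. So $p/2$ satisfies (7), and $r_*\ge p/2\ge r_0$.

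*Attainment.* Let $|I|=2r_0$. Finitely supported sequences are dense in $\ell^2(\mathbb Z)$, so one of them has $J_m(I,z)<2hr_0$. Let $T$ be its collar. For large $b$, embed the configuration in the cycle, and choose $H$ to contain $T$ and exactly $r_0$ vertices of $I$. Lemma 2.3(b) gives $r_*\le r_0$. □

### A.5 HARDNESS

*Proof of Theorem 5.1.* An improving batch is a certificate, checked through (1) by solving a rational linear system. Hence the problem is in NP.

*The instance.* Let $\Gamma$ be a graph on a set $U$ of $n$ vertices, with adjacency matrix $A$, and let $k$ be even with $2\le k\le n$. Take $t=\delta+\frac12$, so $\tau=1$, and put

$$b=6n^2,\quad\lambda=k-1-\frac1k,\quad\zeta=\frac1{40n^4},\quad\theta=\frac\zeta{20mbn},\quad z_0=\frac m{2m-2}\in(\tfrac12,1).$$

Give each edge of $\Gamma$ weight $\zeta$. Add a clique $B$ on $b-n$ new vertices, with edge weight $hb/\theta^2$. Join each $i\in U$ to one fixed vertex of $B$ with weight $m-2+\zeta(\lambda-\deg_\Gamma i)$. These weights lie in $(0,m)$ once $n$ exceeds a constant, which we may assume. Choose any start $H\subseteq B$.

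Write $Y=\lambda I-A$, so $\|Y\|\le2n$. We have the identity $(m-2)x^2+m(1-x)^2-h=(2m-2)(x-z_0)^2$. For $z$ vanishing on $B$, it gives

$$J_m(P,z)-hp=(2m-2)\sum_{P\cap U}(z_i-z_0)^2+(m-1)\sum_{U\setminus P}z_i^2+\zeta z_U^\top Yz_U+(m-h)|P\cap B|.\tag{10}$$

*A clique gives an exchange.* If $P$ is a $k$-clique of $\Gamma$ and $z=z_0\mathbf1_P$, then (10) equals $-\zeta z_0^2<0$. Lemma 2.3(b) gives $r_*\le k$.

*An exchange gives a dense subgraph.* Suppose $r_*\le n^2$. Take an improving batch at that distance and its minimizer $z\in[0,1]^b$ in (1). Since $|B\setminus H|=3n^2-n>n^2$, some pair in $B$ remains unpurchased. As $E(z)<hb$, it follows that $z_i\le\theta$ throughout $B$.

Set $z$ to zero on $B$. This costs at most $2m\theta$ for each edge between $U$ and $B$ and for each vertex of $P\cap B$. So $J_m$ increases by at most $2mb\theta=\zeta/(10n)$.

Put $P'=P\cap U$ and $e=z_U-z_0\mathbf1_{P'}$. The first two terms of (10) total at least $\|e\|^2$, and

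$$z_U^\top Yz_U\ge z_0^2\mathbf1_{P'}^\top Y\mathbf1_{P'}-4n^{3/2}\|e\|,\qquad\|e\|^2-4\zeta n^{3/2}\|e\|\ge-4\zeta^2n^3=-\frac\zeta{10n}.$$

Consequently

$$\zeta z_0^2\,\mathbf1_{P'}^\top Y\mathbf1_{P'}+(m-h)|P\cap B|<\frac\zeta{5n}.$$

Since $P$ is nonempty and $m-h>1$, the set $P'$ is nonempty. Moreover $\mathbf1_{P'}^\top Y\mathbf1_{P'}<4/(5n)<1/k$. This number is an integer multiple of $1/k$, so it is at most zero. Every vertex of $P'$ requires a newly purchased row. We have shown that

$$r_*\le n^2\ \Longrightarrow\ \Gamma\text{ has a nonempty subgraph on at most }r_*\text{ vertices with average degree at least }\lambda.\tag{11}$$

*NP-hardness.* If $r_*\le k$, the subgraph in (11) has average degree above $k-2$, so it has exactly $k$ vertices. Its degree sum is even and at least $k(k-1)-1$, so it is a clique. Thus $r_*\le k$ if and only if $\Gamma$ has a $k$-clique. Clique is NP-complete (Karp, 1972), and adding a universal vertex reduces odd $k$ to even $k$.

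*Approximation.* Put $\beta=2^{-(\log n)^{1-\epsilon/2}}$. Theorem 1 of Manurangsi (2026) states that, under the assumed hypothesis, no polynomial-time algorithm given $(\Gamma,k_0)$ distinguishes the following cases: $\Gamma$ has a $k_0$-clique; or every $k_0$ vertices span at most $\beta\binom{k_0}2$ edges. We may assume $k_0\ge6$ and $\beta<\frac14$, since the other instances can be solved by enumeration.

Apply the construction with the even $k\in\{k_0-1,k_0\}$, so that $\lambda\ge k_0/2$. In the first case $r_*\le k_0$.

In the second case, consider a subgraph on $p'$ vertices with average degree at least $k_0/2$. It has at least $k_0^2/8>\beta\binom{k_0}2$ edges, so $p'>k_0$. Averaging over its $k_0$-subsets bounds its average degree by $\beta p'$, so $p'\ge k_0/(2\beta)$. By (11),

$$r_*\ge\min\{n^2,\;k_0/(2\beta)\}=k_0/(2\beta).$$

Since $b=6n^2$, the gap $1/(2\beta)$ exceeds $2^{(\log b)^{1-\epsilon}}$ for large $n$. □
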